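# A Short Proof of Factor Consistency for Supervised Mixed-Frequency Learning When Factors are Weak

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic theory of SsPCA-MIDAS in Hounyo and Li (2026) rests on their Theorem 1. It asserts that the algorithm selects the population subsets, stops at the population step, and recovers the aggregated factors at rate $(qN)^{-1/2}+T^{-1}$. We show that this theorem is false as printed, and give a short proof of a corrected version. The proof fixes the subsets in advance, analyzes the factors with one deterministic perturbation bound, and then checks that screening reproduces those subsets. The original rate holds when estimated and true factors are aggregated with the same lag weights. An error in the weights adds a term that no estimator can remove in general.

*J.E.L. Codes:* C38, C53, C55.

## 1 Introduction

Factor-MIDAS regressions link a low-frequency target to weighted lags of factors estimated from a high-frequency panel (Marcellino and Schumacher, 2010). When few predictors load on a factor, the target can help to locate it. Huang et al. (2022) multiply each predictor by its predictive slope. Giglio, Xiu and Zhang (2023) alternate screening, extraction of one principal component, and projection. Hou, Gao and Tsay (2026) study a related screening method for matrix-valued predictors.

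Hounyo and Li (2026), henceforth HL, combine scaling with iterated screening at mixed frequencies. Their Theorem 1, on which their prediction and inference results depend, extends Theorem 1 of Giglio, Xiu and Zhang (2023) and follows its framework. The proof carries four claims through a joint induction, then uses further inductions to control recursively transformed noise matrices.

Our contribution is to separate extraction from selection. Given the scaled panel and the subsets, the factors are successive leading eigenvectors of at most $K$ Gram matrices. We bound the noise in these matrices once, before any projection. The screening scores can then be checked with the Cauchy–Schwarz inequality.

**We do not prove the printed statement, because it is false.** Proposition 2 gives counterexamples to both its rate and its selection claim. The corrected theorem adds a term for the error in the lag weights. It also requires that scaling leave enough signal in the selected subsets, and that the stopping threshold be separated from the population cutoffs on both sides. We do not treat HL's Theorems 2–4.

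The tools are familiar. Ma (2013) analyzes sparse PCA by showing that an oracle sequence coincides with the actual iterates, and Wainwright (2009) uses a similar device for the lasso. Bai and Ng (2020) simplify PCA theory through norm bounds on the time-domain Gram matrix. Our eigenvector bound is the Davis–Kahan argument in the form of Yu, Wang and Samworth (2015). Liao et al. (2023) study how such errors propagate under deflation.

Section 2 sets out the model and algorithm, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Methodology

### 2.1 Notation

Time runs along columns, and $\|\cdot\|$ is the operator norm. For matrices with $S$ columns, put $\langle A,A^*\rangle=AA^{*\prime}/S$ and $\|A\|_T=\|A\|/\sqrt S$. For a row $z$, let
$$\sin(z,A)=\|z\|^{-1}\min_a\|z-aA\|.$$
The rows of $A$ indexed by $I$ form $A_I$. We write $X\lesssim_P r$ for $X=O_P(r)$.

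There are $T$ low-frequency dates and $T_H\asymp T$ high-frequency dates, which include the $J$ lags of every low-frequency date. For a high-frequency series $z$, let $z^{[j]}=(z_{t-j/m})_{t\le T}$ and $z(b)=\sum_{j=0}^Jb_jz^{[j]}$. Then
$$\|z(b)\|_T\le C\|b\|\,\|z\|_T. \tag{1}$$
Lag weights belong to the probability simplex $\Delta\subset\mathbb R^{J+1}$.

With $n=\lfloor qN\rfloor$, define
$$\rho=n^{-1/2}+T^{-1},\qquad \delta=n^{-1/2}+T^{-1/2},\qquad \eta=n^{-1/2}+(\log N/T)^{1/2}.$$
We call an array $(r_i)_{i\le N}$ *small* if $\max_i\|r_i\|\lesssim_P(\log N/T)^{1/2}$ and $\sum_{i\in I}\|r_i\|^2\lesssim_P|I|/T$ for every non-random $I$.

### 2.2 Model Setup

The $N$ predictors and the scalar target $Y=(y_{t+h})_{t\le T}$ satisfy
$$x=\beta f+e,\qquad Y=\alpha F+\alpha_wW+\epsilon. \tag{2}$$
Here $f$ has rows $f_1,\dots,f_K$, and $F$ has rows $f_l(b_l)$ for true weights $b_l\in\Delta$. The numbers $K,J,m$ and the number of rows of $W$ are fixed as $N,T\to\infty$. The same-frequency model has $m=1$ and $J=0$.

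Let $Z$ stack $f^{[0]},\dots,f^{[J]}$ and $W$.

### 2.3 Assumptions

**Assumption 1.** The entries of $\beta,\alpha,\alpha_w$ are non-random and bounded, and $\|\epsilon\|_T\lesssim_P1$. Moreover,
$$\|\langle f,f\rangle-\mathbb I_K\|+\|\langle Z,Z\rangle-\Gamma\|+\|\langle Z,\epsilon\rangle\|\lesssim_PT^{-1/2},$$
where $\Gamma$ is the second-moment matrix of a fixed random vector $\mathsf z=(\mathsf f^{[0]},\dots,\mathsf f^{[J]},\mathsf w)$. The matrices $\mathbb E\mathsf w\mathsf w'$ and $\mathbb E\mathsf f(b)\mathsf f(b)'$, $b\in\Delta$, are positive definite.

**Assumption 2.** We have $e_{is}=\sigma_ie^*_{is}$ with $C^{-1}\le\sigma_i\le C$. The $e^*_{is}$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. For non-random $I$, $\|e_I\|\lesssim_P|I|^{1/2}+T^{1/2}$. The arrays $\langle e_i,f\rangle$, $\langle e_i^{[j]},Z\rangle$ and $\langle e_i^{[j]},\epsilon\rangle$ are small.

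These correspond to HL's Assumptions 1, 3 and 4(i). We impose the moment bounds lag by lag, whereas HL state them for aggregated series. We also allow $W$ to be correlated with the factors. For a fixed law, sub-Gaussianity is what HL's bound on $\max|e_{is}|$ requires: it forces $P(|e^*|>C\sqrt{\log L})\le1/L$ for all large $L=NT_H$.

Sans-serif letters denote population variables. Thus $\mathsf y=\alpha\mathsf F+\alpha_w\mathsf w$ and $\mathsf x_i^{[j]}=\beta_i\mathsf f^{[j]}+\sigma_i\mathsf e^{[j]}$, where the $\mathsf e^{[j]}$ are orthonormal and orthogonal to $\mathsf z$. Let the closed set $\Delta_i\subset\Delta$ consist of the weights allowed for predictor $i$.

**Assumption 3.** There are non-random $\pi_i=\Upsilon_ib_i^x$, with $|\Upsilon_i|\le C$ and $b_i^x\in\Delta_i$, such that
$$\mathbb E[\mathsf x_i(b)\{\mathsf y-\mathsf x_i(\pi_i)\}]=0\quad\text{for all }b\in\Delta_i.$$

When the predictor weights are given, or $J=0$, this only defines the population slope. When they are estimated, it says that HL's marginal regression (4) is correctly specified.

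### 2.4 Algorithm and Implementation

**Algorithm 1 (SsPCA-MIDAS).**

*S1. Scaling.* Choose $\hat\pi_i=\hat\Upsilon_i\hat b_i^x$ to minimize $\|Y-\upsilon x_i(b)\|$ over $\upsilon\in\mathbb R$ and $b\in\Delta_i$. Set
$$S(I)=(nT_H)^{-1}\sum_{i\in I}\hat\Upsilon_i^2x_i'x_i.$$

*S2. Selection.* Start with $\hat Q_1=\mathbb I_{T_H}$ and the residual $Y_1$ of $Y$ on $W$. For $k=1,2,\dots$:

- (a) Compute $\hat s_{ik}=|\langle(x_i\hat Q_k)(\hat\pi_i),Y_k\rangle|$. If the $n$th largest score is below $c$, stop with $\hat K=k-1$. Otherwise let $\hat I_k$ index the $n$ largest.
- (b) Take a leading unit eigenvector $\hat\xi_k$ of $\hat Q_kS(\hat I_k)\hat Q_k$, and set $\hat f_k=T_H^{1/2}\hat\xi_k'$.
- (c) Set $\hat Q_{k+1}=\hat Q_k-\hat\xi_k\hat\xi_k'$. Let $Y_{k+1}$ be the residual of $Y_k$ on $\hat f_k(d_k)$, for working weights $d_k\in\Delta$.

*S3. Regression.* Choose slopes $\hat\alpha_k,\hat\alpha_w$ and weights $\hat b_k$ in a closed set $\Delta_f\subset\Delta$ to minimize $\|Y-\sum_k\hat\alpha_k\hat f_k(\hat b_k)-\hat\alpha_wW\|$.

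This is HL's algorithm for centered data, with each factor rescaled to $\|\hat f_k\|_T=1$. The predictor weights are either given or fitted marginally, as in their Lemma 16(ii). We do not re-optimize them in S3.

## 3 Asymptotic Theory

### 3.1 Consistency in Selection and Factor Recovery

We first define the population version of S2. Let $B$ have rows $B_i=\Upsilon_i\beta_i$. Start with $M_1=\mathbb I_K$ and the residual $\mathsf y_1$ of $\mathsf y$ on $\mathsf w$. At step $k$, put
$$s_{ik}=\big|B_iM_k\,\mathbb E[\mathsf f(b_i^x)\mathsf y_k]\big|, \tag{3}$$
and let $c_r^{(k)}$ be the $r$th largest score. If $c_n^{(k)}<c$, stop with $\tilde K=k-1$.

Otherwise let $I_k$ index the $n$ largest scores, and put $H_k=B_{I_k}'B_{I_k}/n$. Let $\lambda_k\ge\mu_k$ be the two largest eigenvalues of $M_kH_kM_k$, with $\mu_k=0$ if $K=1$, and let $\iota_k$ be a leading unit eigenvector. Set $M_{k+1}=M_k-\iota_k\iota_k'$, and let $\mathsf y_{k+1}$ be the residual of $\mathsf y_k$ on $\iota_k'\mathsf f(d_k)$.

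The $d_k$ are non-random. They may instead depend on the data whenever the scores (3) do not depend on them.

**Assumption 4.** For some fixed $\tau>0$ and all $k\le\tilde K$:

- (i) $(1+\tau)\mu_k\le\lambda_k$, $\;(1+\tau)c_{n+1}^{(k)}\le c_n^{(k)}$, and $(1+\tau)c_n^{(\tilde K+1)}\le c$;
- (ii) $(1+\tau)c\le c_n^{(k)}$;
- (iii) $\lambda_k\ge\tau$.

Part (i) is HL's Assumption 6. Part (ii) prevents early stopping. HL derive (iii) by asserting that scaling preserves pervasiveness, which can fail. The next result connects our definitions with theirs.

**Proposition 1.**

*(a) Suppose that the $b_l$ have positive entries, that $\mathbb E\mathsf F\mathsf w'=0$, and that HL's normalization $\mathbb E\mathsf F\mathsf F'=\mathbb E\mathsf f^{[j]}\mathsf f^{[j]\prime}=\mathbb I_K$ holds. Then, for any $d_k$, the scores (3) equal HL's population scores $|B_iM_k\alpha'|$.*

*(b) Suppose that the conditions of (a) hold, or that all $b_i^x$ coincide. If $\lambda_{\min}(B_{I_0}'B_{I_0})\ge|I_0|/C$ for a set with $|I_0|\ge n$, then Assumption 4(iii) holds.*

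Thus (iii) follows from HL's Assumption 2 when that assumption is placed on the scaled loadings. Averaging over lags generally changes second moments, so we use (3) and do not impose their normalization.

**Theorem 1.** *Suppose Assumptions 1–4 hold, $\eta\to0$ and $\eta/c\to0$. Then $\tilde K\le K$ and*
$$P\big(\hat K=\tilde K\text{ and }\hat I_k=I_k\text{ for all }k\le\tilde K\big)\to1. \tag{4}$$
*For every $k\le\tilde K$,*
$$\sup_{b\in\Delta}\sin\big(\hat f_k(b),f(b)\big)\lesssim_Pn^{-1/2}+T^{-1}. \tag{5}$$
*For any weights $\hat b_k\in\Delta$, however chosen,*
$$\sin\big(\hat f_k(\hat b_k),F\big)\lesssim_Pn^{-1/2}+T^{-1}+\max_{l\le K}\|\hat b_k-b_l\|. \tag{6}$$

HL's tuning condition (8) implies ours, and their bound (9) is (6) without the last term. That term vanishes at a single frequency, and also when the factors share known weights. The theorem needs neither their Assumptions 4(ii), 4(iii) and 5 nor the condition $\sqrt T/(qN)\to0$.

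### 3.2 Estimated MIDAS Weights

The last term in (6) can be bounded for the weights from S3.

**Theorem 2.** *In addition to the conditions of Theorem 1, let $\Gamma$ be positive definite and $b_1=\dots=b_K\in\Delta_f$. Then, for $k\le\tilde K$,*
$$|\alpha\iota_k|\;\|\hat b_k-b_1\|\lesssim_P\delta+\|\alpha M_{\tilde K+1}\|.$$

Suppose that no relevant factor is omitted, so that $\alpha M_{\tilde K+1}=0$, and that $|\alpha\iota_k|$ is bounded away from zero. Then (6) has order $n^{-1/2}+T^{-1/2}$, which is HL's rate whenever $qN=O(T)$.

### 3.3 Why the Statement Must Change

**Proposition 2.** *Each of the following occurs in a Gaussian model satisfying the hypotheses of HL's Theorem 1.*

*(a) With one factor and unknown lag weights, no estimator $\hat F$ attains a rate $o(T^{-1/2})$ for $\sin(\hat F,F)$ at every value of the weights, although $\rho=2/T$.*

*(b) With two factors having different lag weights, $\inf_{b\in\Delta}\sin(\hat f_1(b),F)$ has a positive probability limit.*

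*(c) At a single frequency, with Assumption 4(iii) violated, (4) and (5) cannot both hold.*

*(d) At a single frequency, with $c=c_n^{(1)}$, conclusion (4) fails.*

Parts (a) and (b) concern the last display of HL's proof of Theorem 1. It discards the signal component of $\hat f_k(\hat b_k)$, which need not lie in the row space of $F$.

## 4 Conclusion

Consistency of SsPCA-MIDAS follows from a least-squares inequality, an expansion of the Gram matrix, and the stability of leading eigenvectors. The rate $(qN)^{-1/2}+T^{-1}$ describes factor extraction. Estimating the lag weights has a separate cost, which is in general at least of order $T^{-1/2}$.

# Appendices

Appendix A contains the counterexamples. Appendix B proves the positive results, using only the tools in Appendix C.

## A Counterexamples: Proof of Proposition 2

Throughout, $W$ is absent and the entries of $f,e^*,\epsilon$ are independent standard normals. Set $\sigma_i^2=1-\|\beta_i\|^2$ and $c=T^{-1/4}$, and give the predictors equal lag weights. Then $\Upsilon_i=\beta_i\alpha'$. In (a), take $(n,N)=(T^2,T^3)$. Elsewhere take $(n,N)=(\lfloor T^{3/4}\rfloor,T)$.

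HL's moment and tuning conditions hold, and their Assumption 2 holds with $I_0=\{1,\dots,N\}$. Each selected block below has rank one and a strict proportional score gap, and the terminal scores vanish. This gives their Assumption 6. We read their Assumption 5 as concerning $(\alpha,\theta_f)$, since the regression function does not involve $\theta_x$.

**(a)** Let $K=1$, $m=2$, $J=1$ and $\alpha=1$. Take $\beta_i=0.8$ for $i\le n$ and $0.6$ otherwise. For $\theta\in[1/3,2/3]$, let $F_\theta=\theta f^{[0]}+(1-\theta)f^{[1]}$, and let $P_\theta$ be the law of $(f,e,Y)$.

Suppose an estimator attains a rate $o(T^{-1/2})$ at every $\theta$. Then, for some $r_T=o(T^{-1/2})$, the events $A_\theta=\{\sin(\hat F,F_\theta)\le r_T\}$ satisfy $P_\theta(A_\theta)\to1$. Bounded convergence gives
$$\int_{1/3}^{2/3}\{1-P_\theta(A_\theta)\}\,d\theta\to0. \tag{A1}$$

Put $\theta'=\theta+T^{-1/2}$. Since $\langle Z,Z\rangle\to\mathbb I_2$, the angle between $F_\theta$ and $F_{\theta'}$ is at least $T^{-1/2}/C$ with probability tending to one, uniformly in $\theta$. On that event, $A_\theta$ and $A_{\theta'}$ cannot both occur for large $T$.

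The Kullback–Leibler divergence between the two laws is $\mathbb E\|f^{[0]}-f^{[1]}\|^2/(2T)=1$. Pinsker's inequality, $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$, therefore gives
$$P_\theta(A_\theta)+P_{\theta'}(A_{\theta'})\le1+2^{-1/2}+o(1).$$
Integrating over $[1/3,1/2]$ contradicts (A1). This is Le Cam's two-point argument.

**(b)** Let $K=2$, $m=2$, $J=1$, $\alpha=(1,1)$, $b_1=(2/3,1/3)$ and $b_2=(1/3,2/3)$. The first $n$ loadings are $(0.5,0.5)$. Split the rest evenly between $(0.5,0)$ and $(0,0.5)$.

Theorem 1 applies with $\tilde K=1$ and $\iota_1=(1,1)'/\sqrt2$. By (B2) below and $\Gamma=\mathbb I_4$, uniformly in $b$,
$$\sin^2(\hat f_1(b),F)\overset{P}{\to}\tfrac12\{\sin^2\angle(b,b_1)+\sin^2\angle(b,b_2)\}.$$
The limit has a positive minimum on $\Delta$.

**(c)** Let $K=2$, $\alpha=(1,1)$ and $\nu=T^{-1/8}$. The first $n$ loadings are $(0.8,0)$, and the next $n$ are $(0.5,\nu)$. Split the rest evenly between $(0.5,0)$ and $(0.5,-0.5)$.

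The first group is $I_1$. The second-step scores equal $(0.5+\nu)\nu\gg c$ on the second group and vanish elsewhere. Hence that group is $I_2$, and $\tilde K=2$. Put $I=I_1\cup I_2$.

Suppose (4) and (5) hold. Then $\hat f_1,\hat f_2$ are orthonormal combinations of the rows of $x_I$, each within $O_P(n^{-1/2})$ of the two-dimensional row space of $f$. Consequently some row $v$ satisfies $\|vx_I-f_2\|_T\lesssim_Pn^{-1/2}$.

A standard Gaussian matrix with $T$ columns and $o(T)$ rows has smallest singular value at least $\sqrt T/2$ with probability tending to one (Davidson and Szarek, 2001, Theorem II.13). Applied to the stack of $f$ and $e_I^*$, this yields
$$\|v\|+\|v\beta_I-(0,1)\|\lesssim_Pn^{-1/2}.$$
But the second entry of $v\beta_I$ is at most $\|v\|\nu\sqrt n=o_P(1)$ in absolute value, a contradiction.

**(d)** Use the loadings of (a) at a single frequency, with $\alpha=\sqrt c/0.8$. HL's Section 3.2 allows both a vanishing $\alpha$ and stopping with no factor. Here $c_n^{(1)}=c$ and $\tilde K=1$, so the event in (4) requires $\hat s_{11}\ge c$.

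Write $Y=\sqrt c\,x_1+u$, where $u$ is Gaussian, independent of $x_1$, with entry variance tending to one. Then
$$\hat s_{11}^{1/2}=\frac{|\langle x_1,Y\rangle|}{\|x_1\|_T}=\big|\sqrt c+T^{-1/2}\{G+o_P(1)\}\big|,$$
with $G$ standard normal. Hence $P(\hat s_{11}\ge c)\to1/2$. ∎

## B Mathematical Proofs

### B.1 Proof of Theorem 1

Since $\lambda_k>0$, each $\iota_k$ lies in the range of $M_k$. The $\iota_k$ are therefore orthonormal in $\mathbb R^K$, so $\tilde K\le K$.

Consider the *oracle run* of S2, which uses $I_1,\dots,I_{\tilde K}$ regardless of the scores and records the scores through step $\tilde K+1$. In Steps 1 and 2, hats refer to this run.

**Step 1: The factors.** Put $R=\langle f,f\rangle^{1/2}=\mathbb I_K+O_P(T^{-1/2})$ and $V=T_H^{-1/2}f'R^{-1}$, so that $V'V=\mathbb I_K$. For this step, restrict $\beta$, $e$ and the diagonal matrices $\Upsilon,\hat\Upsilon$ to $I_k$. Then
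$$S(I_k)=V\tilde H_kV'+\frac{f'\beta'\hat\Upsilon^2e+e'\hat\Upsilon^2\beta f+e'\hat\Upsilon^2e}{nT_H},\qquad \tilde H_k=\frac{R\beta'\hat\Upsilon^2\beta R}{n}.$$

By Lemma 1, $\|\hat\Upsilon\|\lesssim_P1$ and $\|\beta'(\hat\Upsilon^2-\Upsilon^2)\|\lesssim_P(n/T)^{1/2}$. Each of the $KT_H$ entries of $\beta'\Upsilon^2e$ has second moment $O(n)$. Therefore
$$\|\beta'\hat\Upsilon^2e\|\lesssim_P(nT)^{1/2}+(n/T)^{1/2}(n^{1/2}+T^{1/2}),\qquad\|e'\hat\Upsilon^2e\|\lesssim_Pn+T.$$
Since $\|f\|\lesssim_PT^{1/2}$ and $\|\beta\|\le Cn^{1/2}$, we obtain
$$\|\tilde H_k-H_k\|\lesssim_PT^{-1/2},\qquad\|S(I_k)-V\tilde H_kV'\|\lesssim_P\rho. \tag{B1}$$

Deflating $(VH_kV')_k$, in the sense of Lemma 2, produces the vectors $V\iota_k$, with gaps at least $\tau^2/(1+\tau)$. Apply that lemma first to pass to $(V\tilde H_kV')_k$, and again to pass to $(S(I_k))_k$. The intermediate vectors lie in the range of $V$. Since $T_H^{1/2}V'=R^{-1}f$, suitable signs and rows $h_k=O_P(1)$ give
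$$\|\hat f_k-\iota_k'f\|_T\lesssim_P\delta,\qquad\|\hat f_k-h_kf\|_T\lesssim_P\rho. \tag{B2}$$

**Step 2: The scores.** Write $\approx$ for a difference that is $O_P(\eta)$ uniformly in $i$, measured by $\|\cdot\|_T$ for series. By Lemma 1, $\hat\pi_i\approx\pi_i$ and $\max_i\|x_i\|_T\lesssim_P1$. By (1) and Cauchy–Schwarz, aggregation and inner products of $O_P(1)$ series preserve $\approx$.

By (B2), $\langle x_i,\hat f_j\rangle\approx\langle x_i,\iota_j'f\rangle\approx\beta_i\iota_j$. Hence
$$x_i\hat Q_k=x_i-\sum_{j<k}\langle x_i,\hat f_j\rangle\hat f_j\approx\beta_iM_kf+e_i. \tag{B3}$$

The target has the form $aZ+\epsilon$. It is regressed successively on $W$ and on the series $\hat f_j(d_j)\approx\iota_j'f(d_j)$. Each regression coefficient is a cross moment times the inverse of a second moment. By Assumption 1, both moments are $\approx$ their population values. The population inverses are bounded because $\Delta$ is compact. Each regression thus reproduces its population coefficient up to $O_P(\eta)$, so
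$$Y_k\approx a_kZ+\epsilon,\qquad\text{where }\mathsf y_k=a_k\mathsf z\text{ and }\|a_k\|\le C. \tag{B4}$$

Combining (B3), (B4) and Assumptions 1–2 gives, for $k\le\tilde K+1$,
$$\hat s_{ik}\approx\big|\langle\beta_iM_kf(\pi_i)+e_i(\pi_i),\,a_kZ+\epsilon\rangle\big|\approx s_{ik}.$$

**Step 3: The two runs coincide.** Since $\eta/c\to0$, with probability tending to one every score error is below $\tau c/(2+2\tau)$. By Assumption 4(i)–(ii), the $n$ largest oracle scores at each step $k\le\tilde K$ are then those in $I_k$, and all exceed $c$. At step $\tilde K+1$, the $n$th largest is below $c$.

The actual run starts from the same state as the oracle run. It therefore makes the same choice at every step and stops at $\tilde K$. This proves (4) and transfers (B2) to the actual run.

**Step 4: Aggregation.** By (1), (B2) and Assumption 1, uniformly in $b\in\Delta$,
$$\|\hat f_k(b)-h_kf(b)\|_T\lesssim_P\rho,\qquad\|\hat f_k(b)\|_T^2=\mathbb E\{\iota_k'\mathsf f(b)\}^2+o_P(1).$$
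The expectation is bounded away from zero, which proves (5). Finally, (1) gives $\|f(\hat b_k)-F\|_T\lesssim_P\max_l\|\hat b_k-b_l\|$, and the triangle inequality proves (6). ∎

### B.2 Proof of Theorem 2

Work on the event in (4). Let $\hat Z$ stack all the $\hat f_k^{[j]}$ and $W$. By (B2), $\|\hat Z-UZ\|_T\lesssim_P\delta$ for a matrix $U$ with orthonormal rows. Hence $\lambda_{\min}\langle\hat Z,\hat Z\rangle\ge\lambda_{\min}(\Gamma)-o_P(1)$.

Step S3 is a constrained regression on $\hat Z$. The coefficient $p$ with blocks $(\alpha\iota_k)b_1$ and $\alpha_w$ is feasible. Its residual $u$ satisfies
$$\|u-\epsilon-\alpha M_{\tilde K+1}F\|_T\lesssim_P\delta.$$
Thus $\|\langle\hat Z,u\rangle\|\lesssim_P\delta+\|\alpha M_{\tilde K+1}\|$.

By (C1), the same bound holds for $\hat\alpha_k\hat b_k-(\alpha\iota_k)b_1$. Summing coordinates gives it for $\hat\alpha_k-\alpha\iota_k$. The result follows from
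$$(\alpha\iota_k)(\hat b_k-b_1)=\{\hat\alpha_k\hat b_k-(\alpha\iota_k)b_1\}-(\hat\alpha_k-\alpha\iota_k)\hat b_k.\qquad∎$$

### B.3 Proof of Proposition 1

(a) For each $l$, we have $\sum_jb_{lj}\mathbb E(\mathsf f_l^{[j]}-\mathsf F_l)^2=1-1=0$. Thus $\mathsf f(b)=\mathsf F$ for all $b\in\Delta$. Induction gives $\mathsf y_k=\alpha M_k\mathsf F$, and (3) becomes $|B_iM_k\alpha'|$.

(b) We use the averaging argument that appears in HL's Lemma 4. In both cases $s_{ik}=|B_iv|$ for a vector $v=M_kv$ that does not depend on $i$. It is nonzero because $c_n^{(k)}\ge c>0$. Since $I_k$ carries the $n$ largest scores,
$$\lambda_k\|v\|^2\ge\frac1n\sum_{i\in I_k}s_{ik}^2\ge\frac1{|I_0|}\sum_{i\in I_0}s_{ik}^2\ge\frac{\|v\|^2}{C}.\qquad∎$$

## C Technical Lemmas and Their Proofs

We use the basic inequality of least squares. Suppose $\hat p$ minimizes $\|Y-\hat pX\|$ over any set containing $p$. With $v=\hat p-p$ and $u=Y-pX$, expanding $\|u-vX\|^2\le\|u\|^2$ gives
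$$\|vX\|_T^2\le2\langle vX,u\rangle. \tag{C1}$$

**Lemma 1.** *Under Assumptions 1–3 and $\log N/T\to0$, we have $\max_i\|x_i\|_T\lesssim_P1$, and the arrays $\hat\pi_i-\pi_i$ and $\hat\Upsilon_i-\Upsilon_i$ are small.*

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that a vector $g$ with independent, centered, uniformly sub-Gaussian entries satisfies
$$P(|g'Ag-\mathbb Eg'Ag|>t)\le2\exp\{-C^{-1}\min(t^2/\|A\|_F^2,\ t/\|A\|)\}.$$
For the forms $\langle e_i^{[j]},e_i^{[l]}\rangle$ and $\|e_i\|_T^2$, both $\|A\|$ and $\|A\|_F^2$ are $O(1/T)$. Their deviations from their means are therefore small: take a union bound for the maximum, and integrate the tail for the sum of squares. This proves the first claim.

Together with Assumptions 1–2, it also shows that the moments $\langle x_i^{[j]},x_i^{[l]}\rangle$ and $\langle x_i^{[j]},Y\rangle$ are within a small array $r_i\ge0$ of their population values.

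Apply (C1) with $v=\hat\pi_i-\pi_i$. The population value of the left side is at least $\sigma_i^2\|v\|^2$. That of the right side is zero by Assumption 3, since $v$ lies in the span of $\Delta_i$. Hence
$$(\sigma_i^2-Cr_i)\|v\|^2\le Cr_i\|v\|.$$
Since $\max_ir_i=o_P(1)$, the array $\hat\pi_i-\pi_i$ is small. Its coordinates sum to $\hat\Upsilon_i-\Upsilon_i$. ∎

To *deflate* positive semidefinite matrices $A_1,\dots,A_r$, start with $Q_1=\mathbb I$. Take a leading unit eigenvector $u_k$ of $G_k=Q_kA_kQ_k$, and set $Q_{k+1}=Q_k-u_ku_k'$. The $k$th *gap* is the difference between the two largest eigenvalues of $G_k$.

When the gaps are positive, $u_k$ lies in the range of $G_k$. By induction, the $Q_k$ are then orthogonal projections, and the $u_k$ lie in any subspace containing the ranges of all the $A_k$.

**Lemma 2.** *Suppose $r\le K$, $\|A_k\|\le a$, and all gaps are at least $\gamma>0$. There is $C_0=C_0(K,a,\gamma)$ with the following property. If positive semidefinite $A_k^*$ satisfy $\max_k\|A_k^*-A_k\|\le\varepsilon\le1/C_0$, then their gaps are at least $\gamma/2$, and $\|u_k^*-u_k\|\le C_0\varepsilon$ for suitable signs.*

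*Proof.* Suppose the claim holds before step $k$. Then
$$\varepsilon_k:=\|G_k^*-G_k\|\le\varepsilon+2a\|Q_k^*-Q_k\|\le\varepsilon+4a\sum_{j<k}\|u_j^*-u_j\|.$$
By Weyl's inequality, each eigenvalue moves by at most $\varepsilon_k$. The new gap is therefore at least $\gamma-2\varepsilon_k$, and
$$\gamma\sin\angle(u_k^*,u_k)\le\|\{\lambda_{\max}(G_k)\mathbb I-G_k\}u_k^*\|\le2\varepsilon_k.$$
Choosing the sign gives $\|u_k^*-u_k\|\le3\varepsilon_k/\gamma$. There are at most $K$ steps, so the claim follows. ∎
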